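# OSNR Optimization in Optical Networks: Topological Limits of the Central Cost Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks on which topologies optical signal-to-noise ratio (OSNR) targets can be tested efficiently when all amplifiers hold a constant total output power. In Pavel's network model, with prescribed noise powers, the system matrix generally depends on the launch powers. We keep this dependence and obtain a trichotomy. For every class of topologies closed under minors and subdivision, exact feasibility is in P, NP-complete, or complete for the existential theory of the reals, and two explicit graph families decide which. Trees and subdivisions of a fixed backbone are tractable. One cycle suffices for NP-completeness, and unboundedly many give the third case. Both lower bounds hold with identical flat-gain amplifiers, routes of at most three links and finitely many target levels. Alternatively, they hold with nodes of degree at most three and arbitrarily small gain ripple. We also show that, with arbitrarily small ripple, the minimum total launch power is NP-hard to approximate within any constant factor on an add/drop chain.

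**Index Terms**—Optical networks, optical signal-to-noise ratio, power control, computational complexity.

## I. INTRODUCTION

A reconfigurable wavelength-division multiplexed network must decide, whenever its routes change, whether the transmitters can still give every channel its required OSNR. If they can, it must choose their launch powers. Amplifiers that regulate their total output power couple these choices across the network.

For one link, OSNR equalization was studied in [2], [3]. Pavel [1] developed a model for arbitrary topologies and posed the central cost problem: minimize total launch power subject to individual OSNR targets. The OSNR is expressed there through a nonnegative system matrix, as in wireless power control [4], [5]. For a constant matrix, a spectral radius decides feasibility, and a distributed iteration converges to the optimum. Link-level extensions include a total power constraint [6] and differentiated services [7]. Convex formulations are also available when the gains are fixed or can be optimized [8].

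When channels reach a link by different routes, however, the matrix of [1] contains amplifier gains that depend on the launch powers. Pan and Pavel [9] observed a related loss of convexity for constraints propagated through several links. To our knowledge, the published work does not determine whether this dependence is a real obstacle to efficient algorithms, or on which topologies it becomes one.

We answer both questions. On a tree, a change of variables removes the dependence from the constraints. Each independent cycle leaves one real parameter. Conversely, each cycle can be made to perform one multiplication. These facts give matching upper and lower bounds for feasibility, and a complete classification of the classes closed under minors and subdivision. For the central cost, even a chain is hard.

Several tools come from other areas. The change of variables is the switching operation for gain graphs [10]. The encoding of Boolean variables by one product is due to Matsui [11]. The closest result to our one-cycle theorem is the NP-completeness of linear programs with one parameter in the constraint matrix [12]. That matrix is arbitrary, whereas here the constraints must be produced by amplifiers and routes. We also use results on real polynomial systems [13]–[15] and red–blue set cover [16], [17], stated where needed.

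Section II gives the model and the change of variables. Section III contains the upper bounds, and Section IV the lower bounds and the classification. Section V treats the central cost. Examples and conclusions follow in Sections VI and VII.

## II. NETWORK OSNR MODEL

A network has $V$ nodes, $L$ directed links and $m$ channels. Link $l$ runs from node $l^-$ to node $l^+$, has $N_l\ge1$ amplified spans, and carries a nonempty channel set $\mathcal M_l$. Channel $i$ is launched at node $o_i$ with power $u_i>0$ and follows a directed path $\mathcal R_i$. It has input noise $n_{0,i}$ and OSNR target $\gamma_i$.

We use the setting of [1, Lemma 2], which has no crosstalk.

(A.i.1) The amplified spontaneous emission (ASE) power $a_{l,k,i}$ added to channel $i$ in span $k$ of link $l$ is prescribed, and does not contribute to gain saturation.

(A.i.2) The amplifiers of link $l$ share a gain shape $G_{l,i}$ and a total output power $P_l$.

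All data are positive rationals. The ASE powers are listed span by span, and $S$ denotes the input length.

Let $p_{l,k,i}$ be the signal power after span $k$. The input $p_{l,0,i}$ equals $u_i$ on the first link of $\mathcal R_i$, and otherwise equals the output of the preceding link. By [1, (4), (24)–(26)],

$$p_{l,k,i}=P_l\,\frac{G_{l,i}^k\,p_{l,0,i}}{\sum_{j\in\mathcal M_l}G_{l,j}^k\,p_{l,0,j}},\qquad 1\le k\le N_l,\tag{1}$$

$$\frac1{OSNR_i}=\frac{n_{0,i}}{u_i}+\sum_{l\in\mathcal R_i}\sum_{k=1}^{N_l}\frac{a_{l,k,i}}{p_{l,k,i}}.\tag{2}$$

A positive solution of these propagation relations is a *steady state*. We call $\mathbf u$ *feasible* if it has a steady state with $OSNR_i\ge\gamma_i$ for all $i$. The *feasibility problem* asks whether such a vector exists, and the *central cost* is $\sum_i u_i$.

A network is *feed-forward* if its links can be ordered consistently with all routes. Each $\mathbf u$ then has exactly one steady state. All our lower bounds use feed-forward networks.

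*Remark 1:* Relation (2) is written in [1] as $OSNR_i=u_i/(n_{0,i}+\sum_j\Gamma_{i,j}u_j)$, where

$$\Gamma_{i,j}=\sum_{l\in\mathcal R_i\cap\mathcal R_j}\sum_{k=1}^{N_l}\frac{a_{l,k,i}}{P_l}\,\frac{p_{l,k,j}/u_j}{p_{l,k,i}/u_i}.$$

The normalizations in (1) cancel from this quotient if $i$ and $j$ have passed through the same amplifiers. Otherwise $\Gamma$ generally varies with $\mathbf u$. Theorems 1–3 of [1] treat $\hat\Gamma=\operatorname{diag}(\gamma_i)\Gamma$ as constant.

The *topology* is the undirected multigraph with one edge per link. In particular, two opposite links form a cycle. Its components can be treated separately, so assume that it is connected. Its *cycle rank* is $r=L-V+1$. The *merge number* $q$ is the sum of $\max(0,\operatorname{indegree}(v)-1)$ over the nodes $v$ that have an outgoing link.

Fix a spanning tree. Set $\theta_l=1$ on its links, and give each of the other $r$ links a parameter $\theta_l>0$. For $\mathbf w\in\mathbb R^m$ define

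$$g_{l,k,i}=G_{l,i}^k\prod_{l'\text{ before }l\text{ on }\mathcal R_i}\theta_{l'}G_{l',i}^{N_{l'}},\qquad W_{l,k}=\frac1{P_l}\sum_{j\in\mathcal M_l}g_{l,k,j}w_j .$$

*Lemma 1:* A vector $\mathbf u$ is feasible if and only if $u_i=w_i/\psi_{o_i}$ for some positive $\theta$, $\mathbf w$ and node potentials $\psi$ satisfying

$$\psi_{l^+}=\theta_lW_{l,N_l}\qquad\forall l,\tag{3}$$

$$w_i\ge\gamma_i\Big(n_{0,i}\psi_{o_i}+\sum_{l\in\mathcal R_i}\sum_{k=1}^{N_l}\frac{a_{l,k,i}W_{l,k}}{g_{l,k,i}}\Big)\qquad\forall i.\tag{4}$$

*Proof:* Appendix I.

For fixed $\theta$, these relations are linear and homogeneous in $(\mathbf w,\psi)$.

## III. NETWORK OSNR FEASIBILITY: UPPER BOUNDS

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. It contains NP, and equality is not known [13].

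*Theorem 1:* Under (A.i.1)–(A.i.2), the following hold.

(i) If $r=0$, feasibility is decided by a linear program of polynomial size, and the feasible set is connected or empty.

(ii) Feasibility can be decided in time $S^{O(q+1)}$.

(iii) For every fixed bound on $r$, feasibility is in NP. Without a bound, it is in $\exists\mathbb R$.

*Proof:* Appendix I.

*Remark 2:* Inserting add/drop nodes along links does not change $q$. Thus (ii) gives polynomial time on every fixed backbone, with any number of add/drop nodes and channels. A unidirectional ring has $q=0$.

## IV. NETWORK OSNR FEASIBILITY: LOWER BOUNDS AND CLASSIFICATION

We now show that Theorem 1 is sharp. Let $F_{r,s}$ be the graph consisting of $r$ triangles and $s$ pendant edges that share one node, the *hub*. It describes a cross-connect with $r$ small rings and $s$ spurs. Consider the following restrictions.

(A.ii.1) Every link has one span and total power $1$. All ASE and input noise powers have the same value $a$.

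(A.ii.2) The topology is some $F_{r,s}$ and all gains are flat. Routes have at most three links, and links carry at most nine channels. The numbers $a\gamma_i$ belong to one fixed finite set.

(A.ii.3) Every node has degree at most three. On each link the *ripple* $\max_iG_{l,i}/\min_iG_{l,i}$ is at most a prescribed constant greater than $1$.

An *$r$-product system* has unknowns $\xi\in(-1,1)^n$. It consists of strict affine inequalities and $r$ conditions of the form

$$f>0,\qquad g>0,\qquad fg>h,\tag{5}$$

where $f,g,h$ are affine in $\xi$. All coefficients are rational.

*Lemma 2:* Solvability of $r$-product systems is NP-hard for $r=1$, and $\exists\mathbb R$-hard for unrestricted $r$.

*Lemma 3:* From an $r$-product system one can construct, in polynomial time, a feed-forward network of cycle rank $r$ that is feasible exactly when the system is solvable. The network satisfies (A.ii.1) and either chosen one of (A.ii.2), (A.ii.3).

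Under (A.ii.2), each unknown $\xi_k$ has two channels $k^+,k^-$, and the map

$$\xi_k=2\,\frac{u_{k^+}-u_{k^-}}{u_{k^+}+u_{k^-}}\tag{6}$$

sends the feasible set onto the solution set.

*Proofs:* Appendix II.

Together with Theorem 1, these lemmas give the next result.

*Theorem 2:* Feasibility is NP-complete for networks of cycle rank one, and $\exists\mathbb R$-complete in general. Both statements hold for feed-forward networks satisfying (A.ii.1) and (A.ii.2), and also for those satisfying (A.ii.1) and (A.ii.3).

A *minor* of a multigraph is obtained by deleting nodes or edges and contracting edges, with loops and parallel edges retained. *Subdivision* of an edge corresponds to inserting an add/drop node.

*Theorem 3:* Let $\mathcal G$ be a class of multigraphs closed under minors and subdivision. Under (A.i.1)–(A.i.2), feasibility for networks with topology in $\mathcal G$ is

1. in P, if $F_{1,s}\notin\mathcal G$ for some $s$;
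2. NP-complete, if $\mathcal G$ contains every $F_{1,s}$ but omits some $F_{r,0}$;
3. $\exists\mathbb R$-complete, if $\mathcal G$ contains every $F_{r,0}$.

Exactly one of these conditions on $\mathcal G$ holds.

*Proof:* Appendix III.

Forests belong to the first case. Graphs with at most one cycle per component belong to the second. Series-parallel graphs and planar graphs belong to the third. Unless P = NP, a polynomial-time replacement for the spectral test of [1] therefore exists precisely in the first case.

The construction also has consequences that need no complexity assumption.

*Corollary 1:* There are networks satisfying (A.ii.1)–(A.ii.2) of the following kinds.

(i) For every $n$, a network with one cycle and size polynomial in $n$, whose feasible set has at least $2^n$ connected components.

(ii) For every $r$, a feasible network with $O(r)$ links, in which every rational feasible vector has $\Omega(2^r)$ bits.

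*Proof:* Appendix III.

*Remark 3:* The results of this section concern exact targets. They make no claim about deciding feasibility up to a fixed margin in dB.

## V. NETWORK OSNR OPTIMIZATION: CENTRAL COST ON A CHAIN

A *chain* is a directed path with add/drop nodes. Set $\psi=1$ at its first node and eliminate the other potentials by (3). Then (4) becomes

$$\mathbf w\ge A\mathbf w+\mathbf b,$$

with $A$ and $\mathbf b$ constant and nonnegative. The constraints thus have exactly the form analyzed in [1], but in new variables. The cost becomes $\sum_iw_i/\psi_{o_i}(\mathbf w)$, which need not be increasing in $\mathbf w$. The next theorem shows that this difficulty cannot be removed.

*Theorem 4:* Fix $0<\epsilon<1$ and a ripple bound greater than $1$. On feasible chains with $m$ channels that obey this bound, it is NP-hard to approximate the minimum central cost within a factor $2^{(\log m)^{1-\epsilon}}$. This holds when all links have the same total power and number of spans, all noise powers are equal, and all channels have the same target.

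*Proof:* Appendix IV.

Every class in Theorem 3 that contains an edge contains all paths. The central cost problem is therefore hard on all such classes.

## VI. NUMERICAL EXAMPLE

Two small networks illustrate the effects above. Both have flat gains, one span per link, $P_l=1$ and a common ASE power $a$.

First, let two links carry one channel each and merge into a third link. Take $a\gamma_1=0.4$ and $a\gamma_2=0.1$. Then

$$\hat\Gamma(\mathbf u)=\begin{bmatrix}0.8&0.4\,u_1/u_2\\0.1\,u_2/u_1&0.2\end{bmatrix}$$

has spectral radius $0.5+\sqrt{0.13}\approx0.86$ for every $\mathbf u$. However, channel 1 always has powers $1$ and $1/2$ on its two links. Hence $\gamma_1/OSNR_1>3a\gamma_1=1.2$, and the targets are infeasible.

Second, take a chain of two links. Channel 1 uses both, channel 2 only the first, and channel 3 only the second. Let the common target satisfy $a\gamma=10^{-2}$ and $n_{0,i}\gamma=10^{-6}$, and put $x=u_1/(u_1+u_2)$.

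A positive fixed point of the algorithm of [1] meets every target with equality. Here this means

$$1.99x=1+0.01u_3,\qquad 0.99u_3=10^{-6}+0.01x,\qquad u_1+u_2=\frac{10^{-6}}{0.99-x}.$$

The unique solution has cost about $5.08\cdot10^{-3}$.

The vector $\mathbf u=(3,\,97,\,400)\cdot10^{-6}$ costs only $5\cdot10^{-4}$. It is feasible, since the values of $\gamma/OSNR_i$ are about $0.68$, $0.02$ and $0.76$. Raising channel 2 weakens channel 1 at the add node, which lets channel 3 use much less power.

## VII. CONCLUSION

We studied the model of [1] with the dependence of amplifier gains on launch powers retained. Feasibility is tractable on trees and on networks with a bounded merge number. It is NP-complete with one cycle and $\exists\mathbb R$-complete in general. These bounds classify all topology classes closed under minors and subdivision. The central cost is hard to approximate already on a chain. It remains open here whether that last result holds with exactly flat gains, and how crosstalk affects the classification.

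## APPENDIX I
### PROOF OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1:* Given positive $\theta,\mathbf w,\psi$ satisfying (3), set

$$p_{l,0,i}=\frac{g_{l,0,i}w_i}{\psi_{l^-}},\qquad p_{l,k,i}=\frac{g_{l,k,i}w_i}{W_{l,k}}\quad(k\ge1).\tag{7}$$

These powers satisfy (1). By (3), the output of link $l$ is $\theta_lg_{l,N_l,i}w_i/\psi_{l^+}$, which is the input of the next link on $\mathcal R_i$. Thus (7) is a steady state for $u_i=w_i/\psi_{o_i}$.

Conversely, take a steady state. By (1),

$$p_{l,N_l,i}=z_lG_{l,i}^{N_l}p_{l,0,i}$$

with $z_l>0$ independent of $i$. Choose positive potentials such that $z_l=\psi_{l^-}/\psi_{l^+}$ on the spanning tree. Put $\theta_l=z_l\psi_{l^+}/\psi_{l^-}$ and $w_i=u_i\psi_{o_i}$.

Induction along each route gives the first formula of (7), and (1) then gives the second. Summing $p_{l,N_l,i}=\theta_lg_{l,N_l,i}w_i/\psi_{l^+}$ over $\mathcal M_l$ gives (3).

In both directions, substituting (7) into (2) turns the targets into (4). ∎

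*Proof of Theorem 1:* For (i), there are no parameters $\theta$. By homogeneity we may replace positivity by $\mathbf w,\psi\ge1$, which gives a linear program. The feasible set is a continuous image of its convex solution set.

Membership in $\exists\mathbb R$ follows by clearing denominators in (1) and (2).

For the remaining claims, split every node without outgoing links into one node per incoming link. This does not affect (1) or (2), and does not increase $r$ or $q$. Work with one resulting component and its own parameters.

Keep one incoming link at each node that has one. This deletes $q$ links, so

$$L\le V+q,\qquad r\le q+1.$$

The kept links leave at most $q+1$ components. All indegrees in them are at most one, so each has a node from which all its nodes are reachable. Choose one such *root* per component.

Let $Q(\theta)$ be the polyhedron defined by (3), (4), $\mathbf w,\psi\ge0$, and $\psi_v\ge1$ at the roots. We claim that all its points are positive.

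Suppose that $\psi_{l^+}=0$, and take $j\in\mathcal M_l$. Then $w_j=0$ by (3). Relations (4) and (3) force $\psi=0$ at every node of $\mathcal R_j$, including $l^-$. Zeros therefore propagate backwards to a root, which is impossible. So $\psi>0$, and $\mathbf w>0$ by (4).

By Lemma 1 and homogeneity, the network is feasible exactly when $Q(\theta)\ne\emptyset$ for some $\theta>0$. A nonempty $Q(\theta)$ lies in an orthant and so has a vertex. No nonnegativity constraint is tight there. The vertex is thus determined by a *basis* of $d=m+V$ independent rows, chosen among at most

$$L+m+q+1\le d+2q+1$$

rows. There are $S^{O(q+1)}$ possible bases.

Fix a basis. After each row is multiplied by $\prod_l\theta_l$, its entries are polynomials of degree at most two in each parameter. Cramer's rule expresses the candidate vertex as a polynomial vector divided by a determinant $\Delta(\theta)$. These polynomials can be computed by interpolation in time $S^{O(r+1)}$.

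Require that $\theta>0$, that $\Delta^2>0$, and that the candidate lie in $Q(\theta)$. After multiplication by $\Delta^2$, this is a polynomial system in $r$ unknowns. A system of $\sigma$ polynomial sign conditions in $r$ unknowns, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients, can be decided in time $\tau^{O(1)}(\sigma D)^{O(r+1)}$ [15]. Each basis can therefore be tested in time $S^{O(r+1)}$.

Testing all bases proves (ii). For bounded $r$, one successful basis per component is an NP certificate, which proves (iii). ∎

## APPENDIX II
### PROOF OF LEMMAS 2 AND 3

*Proof of Lemma 2:* For $r=1$ we use a strict-inequality version of the construction in [11]. Given a 3-CNF formula on $n$ variables, introduce $y_k\in(0,1)$ and, for $j<k$, unknowns $z_{jk}\in(0,1)$ with $z_{jk}>y_j+y_k-1$. Put $c_k=9^k$ and

$$t=\sum_kc_ky_k,\qquad \Lambda=\sum_kc_k^2y_k+2\sum_{j<k}c_jc_kz_{jk}.$$

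Impose $t^2>\Lambda-1$, which has the form (5). For each clause, require that the values $y_k$ or $1-y_k$ of its literals sum to more than $1/2$.

Let $d_k=\min(y_k,1-y_k)$. Then $y_k(1-y_k)\ge d_k/2$ and

$$z_{jk}-y_jy_k\ge\max\{-y_jy_k,\,-(1-y_j)(1-y_k)\}\ge-d_k.$$

Since $\sum_{j<k}c_j<c_k/8$, every solution satisfies

$$1>\Lambda-t^2\ge\sum_kd_kc_k\Big(\frac{c_k}2-2\sum_{j<k}c_j\Big)\ge\frac14\sum_kd_kc_k^2.\tag{8}$$

Hence $d_k<1/6$ for all $k$, and rounding $y$ satisfies every clause.

Conversely, a satisfying assignment with $z_{jk}=y_jy_k$ has $t^2=\Lambda$. Moving it slightly towards the point with all coordinates $1/2$ makes every inequality strict.

For unrestricted $r$, we use the fact that solvability over $\mathbb R^n$ of a finite system $\Phi_j(x)>0$, with integer polynomials of bounded degree, is $\exists\mathbb R$-complete [13], [14]. Substitute $x_k=(2y_k-1)/y_0$ and clear the powers of $y_0$. This gives an equivalent system of bounded degree on $(0,1)^{n+1}$.

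For each monomial $\mu$ of degree at least two, up to this bound, fix a factorization $\mu=y_k\nu$. Introduce $\mu^-,\mu^+\in(0,1)$ and require

$$y_k\nu^->\mu^-,\qquad y_k(1-\nu^+)>y_k-\mu^+,$$

where $\nu^\pm=\nu$ if $\nu$ has degree one. Both conditions have the form (5), and the second says that $\mu^+>y_k\nu^+$. By induction they force $\mu^-<\mu<\mu^+$, and they allow both bounds to be arbitrarily close to $\mu$.

In each polynomial inequality, replace $\mu$ by $\mu^-$ if its coefficient is positive and by $\mu^+$ otherwise. The result is an equivalent product system of polynomial size. ∎

*Proof of Lemma 3:* Step 1 simplifies the system. Steps 2–4 build the network for (A.ii.2), and Step 5 the network for (A.ii.3).

*Step 1: Normal form.* In each condition (5), multiply $f,g$ by a small positive rational and $h$ by its square, so that $|f|,|g|,|h|<1$ on the cube. Replace the condition by

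$$0<\xi_a<f,\qquad0<\xi_b<g,\qquad\xi_c>h,\qquad\xi_a\xi_b>\xi_c,$$

with three new unknowns.

Next, write each affine inequality as $\sum_jc_j\lambda_j<0$, where the $c_j$ are positive integers and each $\lambda_j$ is $\pm\xi_k$ or $\pm1/2$. A positive multiple of its left side can be formed by polynomially many averages of two quantities. To do so, expand the $c_j$ in binary, scale the summands by repeated averaging with $0$, and combine them along a complete binary tree padded with zeros.

Replace each average $(y+z)/2$ by a new unknown $\zeta$ with $2\zeta>y+z$, and require the final quantity to be negative. If $\lambda=\pm\xi_k$ is used $t$ times in all these computations, introduce copies $\lambda<\zeta_1<\dots<\zeta_t$ and use each copy once.

The new inequalities imply the old ones because averaging is increasing. Conversely, the old ones are strict, so the new unknowns can be chosen slightly above their exact values and inside $(-1,1)$.

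Finally, list the bounds $-1<\xi<1$ explicitly for all unknowns. The new solution set projects onto the old one. Up to renaming, the affine inequalities come from a fixed finite list, and each has at most three unknowns. Each unknown occurs in at most five of them and in at most one product.

*Step 2: Unknowns.* Under (A.ii.1), the target of channel $i$ reads

$$\frac1{u_i}+\sum_{l\in\mathcal R_i}\frac1{p_{l,1,i}}\le T_i,\qquad T_i=\frac1{a\gamma_i}.\tag{9}$$

We specify targets through the *budgets* $T_i$. A *feeder* is a link from a leaf to the hub, and an *exit* is a link from the hub to a leaf.

Let $y_i$ be the power with which channel $i$ reaches the hub. On each feeder these powers can be any positive numbers with sum $1$. Scaling up all launch powers on a feeder changes no amplifier output. For channels starting on feeders we may therefore drop $1/u_i$ from (9) and make the inequality strict.

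Such a channel needs $y_i>1/T_i$ if it ends at the hub. If it continues on an exit whose channels have total hub power $Y$, it needs

$$y_i>(1+Y)/T_i.\tag{10}$$

For each unknown $\xi_k$, create a feeder carrying two channels $k^\pm$, and define $\xi_k$ by $y_{k^\pm}=(2\pm\xi_k)/4$. This is (6). Give each of the two channels its own exit.

Consider one of these channels, with hub power $y$. Other channels $j$, called its *readers*, will share its exit. Each reader has a weight $s_j>0$. With $s=\sum_js_j$, set $T_j=(1+s)/s_j$. Summing (10) over the readers gives $1+Y>(1+s)(1+y)$, and hence

$$y_j>s_j(1+y).\tag{11}$$

Conversely, the choice

$$y_j=(1+\eta)s_j(1+y),\qquad0<\eta\le1,\tag{12}$$

satisfies (10) for all readers. Give the channel being read the budget $16(1+s)$. Under (12) we have $1+Y\le2(1+2s)$, so its own target holds whenever $y>1/4$.

*Step 3: Affine inequalities.* Let $f=f_0+\sum_kf_k\xi_k$ satisfy

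$$\kappa:=1-f_0-9\sum_k|f_k|>0.\tag{13}$$

A *meter* for $f$ is a new feeder carrying the following channels:

- for each $f_k\ne0$, a reader of weight $4|f_k|$, which reads $k^-$ if $f_k>0$ and $k^+$ otherwise;
- a *filler*, which ends at the hub and has budget $1/\kappa$;
- an *output*, whose route and budget are specified separately.

By (11), the reader for $f_k$ has power greater than $9|f_k|-f_k\xi_k$. The filler has power greater than $\kappa$. The powers sum to $1$, so the output has power less than $f(\xi)$.

Conversely, any output power in $(0,f(\xi))$ is attainable. Use (12) with sufficiently small $\eta$ and give the remainder to the filler.

To impose an affine inequality $\ell>0$, use a meter for

$$f=\frac12+\frac{\ell}{20(1+\|\ell\|)},$$

where $\|\ell\|$ is the sum of the absolute values of all coefficients, including the constant. Let its output end at the hub with budget $2$. The output power must then lie in $(1/2,f(\xi))$, which is possible exactly when $\ell(\xi)>0$.

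*Step 4: Products.* For a condition $\xi_a\xi_b>\xi_c$, put $\varepsilon=1/20$ and

$$X=1+\varepsilon\xi_a,\qquad X'=1+\varepsilon\xi_b,\qquad Z=1+\varepsilon\xi_a+\varepsilon\xi_b+\varepsilon^2\xi_c.$$

These are positive on the cube, and the condition is equivalent to $XX'>Z$. Define the affine functions

$$\alpha^*=\frac{X+2Z+1}8,\qquad\beta^*=\frac{6Z-X-1}8,\qquad\delta^*=\frac{5-4X'}2.$$

All three lie in $(1/4,3/4)$ on the cube, and $\alpha^*$ satisfies (13).

We create channels $A,B,D$ whose hub powers obey

$$\alpha<\alpha^*,\qquad\beta>\beta^*,\qquad\delta>\delta^*.\tag{14}$$

Let $A$ be the output of a meter for $\alpha^*$. For $B$, create an auxiliary unknown $\xi_k$, without cube bounds, and impose $(2+\xi_k)/4-\beta^*>0$ by Step 3. The coefficient of $\xi_k$ is positive, so $k^+$ has no readers. Remove its exit and take $B=k^+$, with the route and budget given below. Obtain $D$ in the same way from $\delta^*$.

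Add a directed triangle, hub $\to v\to v'\to$ hub. Channels $A$ and $B$ continue from the hub through $v$ and end at $v'$. A new channel $C$ is launched at $v$ with power $u$. It passes through $v'$ and the hub, and then shares a new exit with $D$.

The powers of $A$ on its three links are

$$\alpha,\qquad\frac{\alpha}{\alpha+\beta},\qquad\frac{\alpha}{(\alpha+\beta)(1+u)}.$$

Those of $C$ are $u/(1+u)$, $1$ and $1/(1+\delta)$. Set $T_A=8$, $T_C=11/2$ and $T_B=T_D=30$. The targets of $A$ and $C$ become

$$\frac{1+(2+u)(\alpha+\beta)}{\alpha}<8,\qquad\frac2u+3+\delta\le\frac{11}2.\tag{15}$$

At $(\alpha^*,\beta^*,\delta^*)$, these say that $uZ<X$ and $uX'\ge1$.

Suppose the network is feasible. By Step 3, $\xi$ satisfies all affine inequalities, including the cube bounds. The first expression in (15) decreases in $\alpha$ and increases in $\beta$, and the second increases in $\delta$. By (14), relations (15) also hold at the starred values. Hence $Z\le uX'Z<XX'$.

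Conversely, take a solution $\xi$ of the system. For each product choose $1/X'<u<X/Z$, so that $u<2$. Both inequalities in (15) are strict at the starred values. They remain true at nearby values in $(1/4,3/4)$ satisfying (14). The sums of reciprocal link powers for $B$ and $D$ are then

$$\frac{1+(2+u)(\alpha+\beta)}\beta<28,\qquad\frac{2+\delta}\delta<9,$$

so their targets hold. One sufficiently small $\eta$ in (12) completes a feasible point.

The topology is some $F_{r,s}$. Ordering the feeders first, the triangle links next and the exits last shows that the network is feed-forward. Routes have at most three links. A meter has at most six channels, and an exit has at most $1+5+3=9$. Finally, Step 1 leaves only finitely many possible budgets. This proves the claim for (A.ii.2).

*Step 5: Degree three.* Return to the system of Step 1, and use positive homogeneous coordinates $x_0$ and $x_k=(2+\xi_k)x_0$. For each product introduce four more positive coordinates and require

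$$x_A<x_a,\qquad x_B<x_b,\qquad x_C>(4+2\xi_a+2\xi_b+\xi_c)x_0,\qquad x_D>x_0,$$

together with $x_Ax_B>x_Cx_D$. Such coordinates exist exactly when $\xi_a\xi_b>\xi_c$.

Apart from these $r$ product inequalities, every constraint has the form $\sum_jc_jx_j>0$, and we may assume $|c_j|\le1$. If the system is solvable, it has a solution with all coordinates in $[1,10]$. Launch one channel per coordinate into a flat-gain link that begins a directed trunk. The coordinates are the launch powers.

To test $\sum_jc_jx_j>0$, merge into the trunk a new link carrying only a *probe* channel. On the next link, give the probe gain $1$ and channel $j$ gain $1-\eta c_j$. Here $0<\eta\le1/2$ is a rational small enough for the ripple bound. If the trunk powers before the merge are $p_j$, the left side of (9) for the probe is

$$\frac1u+3-\eta\sum_jc_jp_j.$$

Budget $3$ is attainable exactly when the tested inequality holds. Drop the probe and append a link with gains $1/(1-\eta c_j)$. This restores the powers $p_j$.

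After all linear tests, branch each quadruple $A,B,C,D$ off the trunk at a separate node. Split it onto two parallel links carrying $\{A,C\}$ and $\{B,D\}$, and merge these into one link. Give all four links flat gains. On the last one,

$$p_A=\frac{x_A}{2(x_A+x_C)},\qquad p_D=\frac{x_D}{2(x_B+x_D)}.$$

A further probe tests $p_A>p_D$, which is equivalent to $x_Ax_B>x_Cx_D$.

Let $n'$ be the number of coordinates. For coordinates in $[1,10]$, every channel other than a probe has power at least $1/(60n')$ on each of its links. Budget $60n'L+1$ therefore suffices for these channels. The network is feed-forward, has cycle rank $r$, and has degree at most three. ∎

## APPENDIX III
### PROOF OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3:* Deleting a node other than the hub from a triangle leaves a pendant edge. Thus a class containing every $F_{r,0}$ contains every $F_{r,s}$. It follows that the three conditions are exclusive and exhaustive. Theorem 2 gives hardness in cases 2 and 3, and Theorem 1 gives membership in case 3.

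Consider a connected member of $\mathcal G$ with cycle rank $r\ge1$ and $\lambda$ nodes of degree one. Contract all edges of a spanning tree except the pendant edges of the graph. This leaves a hub with $r$ loops and $\lambda$ pendant edges. Subdividing each loop twice shows that

$$F_{r,\lambda}\in\mathcal G,\qquad\text{and hence}\qquad F_{1,r-1+\lambda}\in\mathcal G.$$

In case 2 this bounds the cycle rank of every component, so Theorem 1(iii) applies.

In case 1, suppose that $F_{1,s}\notin\mathcal G$. Every component with a cycle then has $r-1+\lambda<s$. For any orientation of it,

$$q\le\sum_v\max(0,\deg v-2)=2(r-1)+\lambda<2s.$$

Theorem 1(ii) handles these components, and Theorem 1(i) handles the trees. ∎

*Proof of Corollary 1:* For (i), apply Lemma 3 to the one-product system in the proof of Lemma 2, with no clauses. By (6) and (8), the rounding of $y$ is a locally constant function on the feasible set. It takes all $2^n$ Boolean values.

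For (ii), apply Lemma 3 to

$$0<\xi_1<\tfrac12,\qquad0<\xi_{k+1}<\xi_k^2\quad(1\le k\le r).$$

The coefficients are bounded, so the network has $O(r)$ links. It is feasible, and every feasible vector gives $0<\xi_{r+1}<2^{-2^r}$. By (6), a rational such vector has $\Omega(2^r)$ bits. ∎

## APPENDIX IV
### PROOF OF THEOREM 4

An instance of red–blue set cover has $K$ red elements, $B$ blue elements and $t$ sets. One must cover all blue elements by a subfamily whose union contains the smallest number $k^*$ of red elements. We may assume that a cover exists and that $k^*\ge1$. Put $J=K+B$ and $m=J+t$. For every fixed $\epsilon\in(0,1)$, approximating $k^*$ within $2^{(\log m)^{1-\epsilon}}$ is NP-hard [16]; see [17] for this formulation.

*Construction.* Fix a rational target $\gamma$, and a rational $\omega>1$ such that $\omega^5$ obeys the ripple bound. Let $N$ be the least integer with $H:=\omega^N\ge2m^2$. Put

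$$c=\frac{2\omega}{\omega-1},\qquad a=\frac1{8c\gamma JNH^{10}},\qquad U=\gamma aH^4.$$

The chain has $2J$ links, each with $N$ spans and total power $1$. All noise powers equal $a$. Each set $j$ has a *through channel* using the whole chain. Each element $s$ has a *probe* using only link $2s$.

Let $E_s$ be the family of sets containing $s$. Put $b_{s,j}=2$ for $j\in E_s$ and $b_{s,j}=0$ otherwise. Define $e_{s,j}$ as follows.

| | $j\in E_s$ | $j\notin E_s$ |
|---|---|---|
| $s$ blue | 3 | 5 |
| $s$ red | 4 | 3 |

On link $2s$, the probe has gain $1$ and channel $j$ has gain $\omega^{e_{s,j}}$. On link $2s-1$, channel $j$ has gain $\omega^{b_{s,j}-b_{s-1,j}-e_{s-1,j}}$, where $b_{0,j}=e_{0,j}=0$. Every ripple is at most $\omega^5$. The accumulated gain shape of a through channel stays between $1$ and $H^6$.

Let $x_j$ be the through launch powers normalized to sum $1$, and put

$$X_s=\sum_{j\in E_s}x_j,\qquad D_s=H^2X_s+1-X_s\ge1.$$

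Channel $j$ enters link $2s$ with power $p_j=x_jH^{b_{s,j}}/D_s$. A probe launched with power $u$ has

$$\frac1{OSNR}=aN+\frac au\sum_jp_j\sum_{k=0}^N\omega^{ke_{s,j}}.$$

The inner sum lies between $H^{e_{s,j}}$ and $\frac c2H^{e_{s,j}}$, and $\gamma aN\le1/2$. The least admissible probe power therefore lies between $Uf_s$ and $cUf_s$, where

$$f_s=\frac H{D_s}\quad(s\text{ blue}),\qquad f_s=\frac{H^2X_s+(1-X_s)/H}{D_s}\quad(s\text{ red}).$$

*From a cover to launch powers.* Take an optimal cover with at most $B$ sets. Put $x_j=H^{-4}$ for the other sets, and divide the remainder equally among those of the cover. Each of the latter receives at least $1/(2B)$.

Every blue element has $f_s\le2B/H$. A covered red element has $f_s\le1$. An uncovered red element has $X_s\le H^{-3}$, and so $f_s\le2/H$. Hence $\sum_sf_s\le k^*+2$.

Launch through channel $j$ with power $2Ux_j$, and each probe with its least admissible power. The probe powers are at most $cUH\le1$, and each probe has the lowest gain on its link. Every through channel thus has power at least $H^{-10}/2$ after every span, and

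$$\frac1{OSNR_j}\le\frac1{2\gamma}+4aJNH^{10}\le\frac1\gamma.$$

This vector is feasible. Its cost is at most $2U+cU(k^*+2)\le4cUk^*$.

*From launch powers to a cover.* A feasible vector of cost $C$ has $\sum_sf_s\le C/U$. If this sum is at least $K$, any cover has at most $C/U$ red elements.

Otherwise, every blue element has $D_s>H/K\ge t+1$. It therefore belongs to a set with $x_j\ge H^{-2}$, and these sets form a cover. Each red element in their union has $H^2X_s\ge1$, and hence $f_s\ge1/2$. This cover has at most $2C/U$ red elements.

The minimum central cost $C^*$ consequently satisfies

$$Uk^*/2\le C^*\le4cUk^*.$$

An approximation of $C^*$ within a factor $R$ gives one of $k^*$ within $8cR$. The construction has polynomial size, and the constant $8c$ is absorbed by applying the cited hardness result with $\epsilon/2$. ∎

## REFERENCES

[1] L. Pavel, "OSNR optimization in optical networks: modeling and distributed algorithms via a central cost approach," *IEEE J. Select. Areas Commun.*, vol. 24, no. 4, 2006.

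[2] A. R. Chraplyvy, J. A. Nagel, and R. W. Tkach, "Equalization in amplified WDM lightwave transmission systems," *IEEE Photon. Technol. Lett.*, vol. 4, pp. 920–922, 1992.

[3] F. Forghieri, R. W. Tkach, and D. L. Favin, "Simple model of optical amplifier chains to evaluate penalties in WDM systems," *J. Lightwave Technol.*, vol. 16, pp. 1570–1576, 1998.

[4] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, pp. 641–646, 1993.

[5] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Select. Areas Commun.*, vol. 13, pp. 1341–1347, 1995.

[6] Y. Pan, T. Alpcan, and L. Pavel, "A system performance approach to OSNR optimization in optical networks," *IEEE Trans. Commun.*, vol. 58, no. 4, 2010.

[7] Q. Zhu and L. Pavel, "Enabling differentiated services using generalized power control model in optical networks," arXiv:1103.2490.

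[8] I. Roberts, J. M. Kahn, and D. Boertjes, "Convex channel power optimization in nonlinear WDM systems using Gaussian noise model," *J. Lightwave Technol.*, vol. 34, 2016.

[9] Y. Pan and L. Pavel, "Games with coupled propagated constraints in optical networks with multi-link topologies," *Automatica*, vol. 45, 2009.

[10] T. Zaslavsky, "Biased graphs. I. Bias, balance, and gains," *J. Combin. Theory Ser. B*, vol. 47, pp. 32–52, 1989.

[11] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, pp. 113–119, 1996.

[12] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, "On the complexity of linear programs with parametric constraint matrices," arXiv:2610.20422, 2026.

[13] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, pp. 172–193, 2017.

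[14] J. Matoušek, "Intersection graphs of segments and ∃ℝ," arXiv:1406.2636, 2014.

[15] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, pp. 255–299, 1992.

[16] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inform. Process. Lett.*, vol. 89, pp. 247–254, 2004.

[17] E. Chlamtáč, Y. Makarychev, and A. Vakilian, "Approximating red-blue set cover and minimum monotone satisfying assignment," arXiv:2302.00213, 2023.
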